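\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vpi}{{\boldsymbol\pi}}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}

\title{A short proof of the ergodicity bounds for a queue with constant retrial rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small

{\bf Abstract.} The Markovian single-server queue with a constant retrial rate is written as the reflection of a walk on the integers. Markov's inequality, applied to the two tails of this walk, gives both bounds of Zeifman, Satin, Morozov, Nekrasova and Gorshenin: null ergodicity (with decreasing weights, as they assume) when the stability inequality is strictly reversed, and exponential ergodicity when it holds. The rates and weights are theirs, and the constant $4$ in the second bound is replaced by $2$.

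\smallskip

{\bf Key words}: retrial queue; constant retrial rate; rate of convergence; coupling; reflected walk

}

\section{Introduction}

The system studied here has one server, no waiting room and an unlimited orbit. Customers arrive in a Poisson stream of rate $\lambda>0$, and service is exponential with rate $\mu>0$. A customer who cannot be served at once goes to the orbit. A nonempty orbit makes attempts to seize the server at rate $\mu_0>0$, whatever its size. The stability inequality for this system is $\mu\mu_0>\lambda(\lambda+\mu_0)$.

The model goes back to Fayolle \cite{F86}, and its stability under general assumptions was studied in \cite{AM14}. In \cite{Z15}, Zeifman, Satin, Morozov, Nekrasova and Gorshenin gave explicit exponential bounds for the stable case and for the case of the strict reverse inequality. They used the logarithmic norm method of \cite{Z91,GZ04}. For the stable case this means eliminating one unknown from the Kolmogorov equations, conjugating the resulting infinite matrix by a triangular one, bounding the Cauchy operator in a weighted space, and returning to the $l_1$-norm.

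We prove the same bounds without these steps and without quoting any convergence theorem. Each of the three kinds of event (arrival, service, retrial) rounds the state to an even or an odd integer, and rounding preserves order. This gives a pathwise formula for the queue in terms of a walk with no boundary. One exponential moment of that walk then settles both cases.

The tools are classical. The pathwise formula is of the type found by Lindley \cite{L52} and Loynes \cite{L62}. The closest work in method is that of Lund, Meyn and Tweedie \cite{LMT96}, who combined monotone coupling with a drift inequality to obtain convergence rates for stochastically ordered processes; see also \cite{S15}, and \cite[Chapter 5]{R03} for the $M/M/1$ queue. Cumulative weights are used in coupling arguments by Chen \cite{C96}. Our numbering of states, weights and parameter ranges are taken from \cite{Z15}. What we add is the description of this queue by rounding maps, and the choice (\ref{c}), which turns the resulting estimate into the bound of \cite{Z15}.

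Section 2 constructs the process, and Section 3 proves the two facts that we need. Section 4 treats null ergodicity and Section 5 exponential ergodicity.

\section{Description of the model}

When there are $n\ge0$ customers in the orbit, let $X(t)=2n+1$ if the server is idle and $X(t)=2n+2$ if it is busy. Then $X(t)$ is an irreducible Markov chain on $\{1,2,\dots\}$. Its nonzero transition intensities are, for $n\ge1$,
$$
q_{2n-1,2n}=q_{2n,2n+2}=\lambda,\qquad q_{2n,2n-1}=\mu,\qquad q_{2n+1,2n}=\mu_0 .
$$
We write $p_i(t)=\Prob(X(t)=i)$ and $\vp(t)=(p_1(t),p_2(t),\dots)$, and $\|\cdot\|$ is the $l_1$-norm.

Define three nondecreasing maps of $\mathbb Z$ to itself:
$$
\begin{array}{ll}
A(i)=\mbox{the least even integer}>i & \mbox{(arrival)},\\
S(i)=\mbox{the greatest odd integer}\le i & \mbox{(service)},\\
R(i)=\mbox{the greatest even integer}\le i & \mbox{(retrial)}.
\end{array}
$$
Put $\Lambda=\lambda+\mu+\mu_0$. At each point of a Poisson process of rate $\Lambda$, draw independently a map $\varphi$ equal to $A$, $S$ or $R$ with probabilities $\lambda/\Lambda$, $\mu/\Lambda$, $\mu_0/\Lambda$. For every $k\ge1$, the same points and maps drive two processes started at $k$:
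$$
Z_k(t)\ \mbox{ moves from $i$ to }\ \varphi(i),\qquad
X_k(t)\ \mbox{ moves from $i$ to }\ \max\{\varphi(i),1\}.
$$
The process $X_k(t)$ has the intensities listed above, so it is the queue with initial state $k$. Denote its distribution by $\vp^k(t)$. We call $Z_k(t)$ the free walk.

\section{Auxiliary notions}

The first fact is the \emph{reflection formula}
\begin{equation}
X_k(t)=\max\{Z_k(t),\,X_1(t)\},\qquad k\ge1,\ t\ge0. \label{refl}
\end{equation}
It is true at $t=0$. It is preserved at each Poisson point because, $\varphi$ being nondecreasing,
$$
\max\{\varphi(\max\{z,y\}),\,1\}=\max\{\varphi(z),\,\max\{\varphi(y),1\}\}.
$$

The second fact is a \emph{moment bound}. For $c,x>0$, set
$$
V(2n+1)=x^n,\qquad V(2n+2)=c\,x^n,\qquad n\in\mathbb Z,
$$
and
$$
\theta_1=\lambda(1-c)+\mu_0(1-c/x),\qquad
\theta_2=\lambda(1-x)+\mu(1-1/c).
$$
The definitions of $A$, $S$ and $R$ give
$$
\Lambda\,\frac{\E V(\varphi(i))}{V(i)}=
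\begin{cases}
\lambda c+\mu+\mu_0c/x=\Lambda-\theta_1, & i\mbox{ odd},\\
\lambda x+\mu/c+\mu_0=\Lambda-\theta_2, & i\mbox{ even}.
\end{cases}
$$
So each step of the free walk multiplies the mean of $V$ by at most $1-\theta/\Lambda>0$, where $\theta=\min(\theta_1,\theta_2)$. Averaging over the number of steps made by time $t$, we get
\begin{equation}
\E V(Z_k(t))\le V(k)\sum_{m\ge0}e^{-\Lambda t}\frac{(\Lambda t)^m}{m!}\Bigl(1-\frac{\theta}{\Lambda}\Bigr)^m=V(k)\,e^{-\theta t}. \label{mom}
\end{equation}

\section{Null ergodicity}

Null ergodicity means that $p_i(t)\to0$ as $t\to\infty$, for all $i$ and all $\vp(0)$. Suppose that
\begin{equation}
\mu\mu_0<\lambda(\lambda+\mu_0). \label{unstable}
\end{equation}
Equivalently, $b^*=\mu(\lambda+\mu_0)/(\lambda\Lambda)<1$. Choose $b$ and $a$ with
\begin{equation}
b^*<b<1,\qquad
\frac{\mu_0}{\lambda(1-b)+\mu_0}<a<\frac{\lambda b-\mu(1-b)}{\lambda b^2},\qquad a<1. \label{par1}
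\end{equation}
This is possible, since the lower limit for $a$ is less than $1$ and
$$
\bigl(\lambda b-\mu(1-b)\bigr)\bigl(\lambda(1-b)+\mu_0\bigr)-\lambda\mu_0b^2=\lambda\Lambda(1-b)(b-b^*)>0.
$$
The two-sided inequality for $a$ says exactly that
$$
\zeta^*=\min\bigl(\lambda(1-b)-\mu_0(a^{-1}-1),\ \lambda(1-ab)-\mu(b^{-1}-1)\bigr)>0.
$$
The weights are $\delta_{2n+1}=a^nb^n$ and $\delta_{2n+2}=a^nb^{n+1}$, $n\ge0$.

Take $c=b$ and $x=ab$ in Section 3. Then $\theta=\zeta^*$, the function $V$ is decreasing, and $V(i)=\delta_i$ for $i\ge1$. By (\ref{refl}), Markov's inequality and (\ref{mom}),
$$
\Prob(X_k(t)\le N)\le\Prob(Z_k(t)\le N)\le\frac{\E V(Z_k(t))}{V(N)}\le\frac{\delta_k}{\delta_N}\,e^{-\zeta^*t}.
$$
Null ergodicity for an arbitrary $\vp(0)$ follows by dominated convergence. This proves Theorem 1 of \cite{Z15}.

\begin{theorem}
Under (\ref{unstable}) the chain $X(t)$ is null ergodic. If $a,b$ satisfy (\ref{par1}) and $X(0)=k$, then $\zeta^*>0$ and
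\begin{equation}
\sum_{i=1}^Np_i(t)\le\frac{\delta_k}{\delta_N}\,e^{-\zeta^*t}\qquad\mbox{for all } t\ge0,\ N\ge1. \label{bound1}
\end{equation}
\end{theorem}

\section{Exponential ergodicity}

Now suppose that
\begin{equation}
\mu\mu_0>\lambda(\lambda+\mu_0), \label{stable}
\end{equation}
that is, $x^*=\mu\mu_0/(\lambda(\lambda+\mu_0))>1$. Choose $x$, $b$ and $a$ with
\begin{equation}
1<x<x^*,\qquad
\frac{\mu}{\lambda+\mu_0}<b<\frac{\lambda+\mu-\lambda x}{\lambda+\mu_0/x},\qquad a=\frac xb. \label{par2}
\end{equation}
This is possible, since
$$
(\lambda+\mu_0)(\lambda+\mu-\lambda x)-\mu(\lambda+\mu_0/x)=\mu\mu_0(x-1)\Bigl(\frac1x-\frac1{x^*}\Bigr)>0.
$$
The two-sided inequality for $b$ says exactly that the numbers
$$
\alpha'=\lambda+\mu_0-\mu b^{-1},\qquad
\alpha''=\lambda+\mu-\lambda(b+ab)-\mu_0a^{-1}
$$
are positive. Put $\alpha^*=\min(\alpha',\alpha'')$. The weights are $g_k=d_2+\dots+d_k$, where $d_{2n+2}=x^n$ and $d_{2n+3}=b\,x^n$ for $n\ge0$.

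In Section 3 take this $x$, and take
\begin{equation}
c=\frac{b+x}{1+b}=1+\kappa,\qquad\mbox{where }\ \kappa=\frac{x-1}{1+b}>0. \label{c}
\end{equation}
Then $V(2)-V(1)=\kappa$ and $V(3)-V(2)=\kappa b$, and a shift by $2$ multiplies the increments of $V$ by $x$. Hence $V$ is increasing, and $V(k)=1+\kappa g_k$ for $k\ge2$. Moreover,
\begin{eqnarray*}
(1+b)\,\theta_1&=&(x-1)(\mu_0/a-\lambda)\ =\ b\alpha'+\alpha'',\\
(b+x)\,\theta_2&=&(x-1)\bigl(\mu-\lambda(b+x)\bigr)\ =\ b\alpha'+x\alpha''.
\end{eqnarray*}
Thus $\theta_1$ and $\theta_2$ are weighted means of $\alpha'$ and $\alpha''$, and so $\theta\ge\alpha^*$.

Let $k\ge2$. By (\ref{refl}), the event $X_k(t)\ne X_1(t)$ forces $Z_k(t)\ge2$. The coupling inequality, Markov's inequality and (\ref{mom}) therefore give
\begin{equation}
\|\vp^k(t)-\vp^1(t)\|\le2\,\Prob(Z_k(t)\ge2)\le2\,\frac{1+\kappa g_k}{1+\kappa}\,e^{-\alpha^*t}\le2g_ke^{-\alpha^*t}, \label{pair}
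\end{equation}
where the last step uses $g_k\ge1$.

A stationary distribution $\vpi$ is found by balancing the flows between $\{1,\dots,i\}$ and its complement, for each $i$:
$$
\mu\pi_2=\lambda\pi_1,\qquad
\mu_0\pi_{2n+1}=\lambda\pi_{2n},\qquad
\mu\pi_{2n+2}=\lambda(\pi_{2n}+\pi_{2n+1}),\qquad n\ge1.
$$
These equations give $\pi_{i+2}=\pi_i/x^*$ for $i\ge2$, so their solution can be normalized. Also $\sum_ig_i\pi_i<\infty$, because $g_i=O(x^{i/2})$ and $x<x^*$. Finally, the numbers $p_k(0)-\pi_k$ add up to zero, whence
$$
\vp(t)-\vpi=\sum_{k\ge1}(p_k(0)-\pi_k)\,\vp^k(t)=\sum_{k\ge2}(p_k(0)-\pi_k)\bigl(\vp^k(t)-\vp^1(t)\bigr).
$$
Taking norms and using (\ref{pair}) proves Theorem 2 of \cite{Z15}, with $2$ in place of $4$.

\begin{theorem}
Under (\ref{stable}) the chain $X(t)$ is exponentially ergodic, with stationary distribution $\vpi$. If $x,b,a$ satisfy (\ref{par2}), then $\alpha^*>0$ and, for every initial distribution $\vp(0)$ and all $t\ge0$,
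\begin{equation}
\|\vp(t)-\vpi\|\le2\,e^{-\alpha^*t}\sum_{i\ge2}g_i\,|p_i(0)-\pi_i|. \label{bound2}
\end{equation}
The sum is finite whenever $\sum_ig_ip_i(0)<\infty$, in particular for every fixed initial state.
\end{theorem}

\begin{remark}
The requirement $a<1$ in (\ref{par1}) expresses the assumption of \cite{Z15} that the weights $\delta_i$ decrease. It does not follow from the other inequalities, and it cannot simply be omitted. For $\lambda=4$, $\mu=\mu_0=1$ and $b=1/2$ those inequalities allow $a=5/4$, and then (\ref{bound1}) fails at $k=2$, $N=3$, $t=0$. They do imply $ab<1$. So for $a\ge1$ and $N\ge2$ the proof in Section 4 still gives (\ref{bound1}), with $\min(\delta_{N-1},\delta_N)$ in place of $\delta_N$.
\end{remark}

\begin{remark}
Passing from the weighted norm of \cite{Z15} to the $l_1$-norm costs a factor of order $1/\inf_id_i=1/\min(1,b)$, and (\ref{par2}) forces $b$ to be small when $\mu_0$ is large and $\lambda,\mu$ are fixed. The proof above makes no such comparison, and the constant in (\ref{bound2}) holds throughout the range (\ref{par2}).
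\end{remark}

\end{document}
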